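\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\A{\mathcal{A}}
\def\M{\mathcal{M}}
\def\Id{\mathrm{Id}}
\def\diag{\mathrm{diag}}
\def\dist{\mathrm{dist}}
\def\Gin{\Gamma^{\mathrm{in}}}
\def\Gout{\Gamma^{\mathrm{out}}}

\title{One Extra Dimension in the Co-Kernel\\ Makes Unmixing Markov Chains Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Short user trails, such as consecutive page views, are often modeled by a mixture of $L$ Markov chains on $n$ states. Gupta, Kumar and Vassilvitskii, and later Spaeh and Tsourakakis, showed how to reconstruct such a mixture from the distribution of its trails of length 3. Both algorithms need the co-kernel of a certain shuffle matrix to be as small as possible, with one dimension per connected component. Spaeh and Tsourakakis ask for less restrictive conditions.

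We show that a single additional dimension makes reconstruction NP-hard, even from the exact distribution and even when all chains are connected. We also determine the cost of this dimension: time $n^{O(L)}$ suffices, and time $f(L)\,n^{o(L)}$ does not under the Exponential Time Hypothesis. These instances have distinct starting ratios on enough pairs of states for the spectral algorithms to run. When the ratios are distinct on all pairs, $\log_2 n$ additional dimensions are NP-hard. Finally, our construction is stable under noise. It yields mixtures that meet every condition of Spaeh and Tsourakakis and are determined by polynomially many sampled trails, but cannot be learned from them in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.
\end{abstract}

\section{Introduction}

A Markov chain is the simplest model of a user who moves between pages, songs or places. A population with several kinds of users calls for several chains, and the data do not say which chain produced which trail. Long trails can be clustered by chain~\cite{KTT23,LJPY25}. Very short trails cannot, and the chains must be extracted from their joint statistics.

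Formally, a mixture $\M$ consists of stochastic matrices $M^1,\dots,M^L\in\R^{n\times n}$ and starting probabilities $s^\ell_i\ge0$ of total mass one. It generates the \emph{3-trail} $i\to j\to k$ with probability
\[
p(i,j,k)=\sum_{\ell=1}^L s_i^\ell M^\ell_{ij}M^\ell_{jk}.
\]
Gupta, Kumar and Vassilvitskii~\cite{GKV16} recover $\M$ from $p$ by linear algebra, provided that the co-kernel of an associated \emph{shuffle matrix} $\A$ has dimension $L$. Spaeh and Tsourakakis~\cite{ST23} observed that every connected component of every chain contributes a dimension to this co-kernel. Their algorithm $\mathsf{CA\textrm-SVD}$ allows these dimensions and no others. Both methods have since been used to learn continuous-time mixtures~\cite{ST24}.

We call the number of other dimensions the \emph{excess}. Positive excess has simple causes. For example, it appears when two connected chains have the same flows $s_i^\ell M^\ell_{ij}$ across some cut. Spaeh and Tsourakakis name recovery under less restrictive conditions as a goal for future work. Since their algorithm already handles co-kernels of dimension above $L$, one may hope that a small excess costs only a little extra time. We show that it does not.

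Our contributions are the following.
\begin{itemize}
\item We consider a class of mixtures with connected chains that can be reconstructed in polynomial time at excess zero. At excess one, reconstruction is NP-hard, and under the Exponential Time Hypothesis (ETH) it cannot be done in time $f(L)\,n^{o(L)}$. If the remaining conditions of~\cite{ST23} are imposed in their strongest form, excess $\log_2n$ is NP-hard (Theorem~\ref{thm:main}).
\item The guarantee of~\cite{ST23} does not extend from exact probabilities to polynomial-time learning from samples unless $\mathrm{NP}=\mathrm{RP}$. This holds even for mixtures that polynomially many samples determine (Theorem~\ref{thm:samples}).
\item Mixtures in our class with excess $\kappa$ can be reconstructed in time $n^{O((\kappa+1)L)}$. The exponent of the lower bound at excess one is therefore optimal up to a constant factor (Theorem~\ref{thm:alg}).
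\end{itemize}

\paragraph{Outline} Section~\ref{sec:prelim} recalls the result of~\cite{ST23} and gives our definitions. Section~\ref{sec:main} contains the construction and the lower bounds. Section~\ref{sec:noise} treats noise, Section~\ref{sec:alg} gives the matching algorithm, and Section~\ref{sec:concl} lists what remains open.

\section{Theoretical preliminaries}\label{sec:prelim}

\paragraph{Notation} We write $A^\top$ for the transpose of $A$, $A^+$ for its pseudoinverse and $\sigma_L(A)$ for its $L$-th largest singular value. A linear functional is identified with its coefficient vector. Table~\ref{tab:sym} lists the matrices attached to a mixture. They satisfy $O_j=P_j^\top M_j$ and $Q_j=S_jM_j$.

\begin{table}[h]
\centering\small
\caption{Symbols}\label{tab:sym}
\begin{tabular}{lll}
\toprule
Matrix & Size & Definition\\
\midrule
$W^\ell$ & $n\times n$ & flows of chain $\ell$: $W^\ell_{ij}=s_i^\ell M^\ell_{ij}$\\
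$O_j$ & $n\times n$ & $O_j(i,k)=p(i,j,k)$\\
$P_j,\ Q_j,\ M_j$ & $L\times n$ & $P_j(\ell,i)=W^\ell_{ij}$, \ $Q_j(\ell,k)=W^\ell_{jk}$, \ $M_j(\ell,k)=M^\ell_{jk}$\\
$S_j$ & $L\times L$ & $\diag(s_j^1,\dots,s_j^L)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Spaeh--Tsourakakis paper~\cite{ST23}}

\paragraph{The shuffle matrix} Give each state $j$ two copies $j^+$ and $j^-$, and write $v\in\R^{2Ln}$ as a family of vectors $v_{j^\pm}\in\R^L$. The matrix $\A\in\R^{2Ln\times n^2}$ is defined by
\[
(v^\top\A)_{(i,j)}=\sum_{\ell=1}^L\bigl(v^\ell_{j^+}-v^\ell_{i^-}\bigr)W^\ell_{ij},
\]
and its co-kernel is $\{v:v^\top\A=0\}$. Let $G^\ell$ be the bipartite graph with an edge $\{i^-,j^+\}$ whenever $M^\ell_{ij}>0$. Let $r$ be the total number of components of $G^1,\dots,G^L$. The $r$ indicator vectors of these components always lie in the co-kernel.

\paragraph{The conditions} Call two states $i\neq j$ \emph{separated} if the $L$ ratios $s_i^\ell/s_j^\ell$ are distinct. Theorem~1 of~\cite{ST23} reconstructs a mixture from $p$ under three conditions:
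\begin{enumerate}
\item[(C1)] The mixture is companion-connected: for every $j$ there is another state $i$ such that, in each $G^\ell$, the copies of $i$ and $j$ lie in one component.
\item[(C2)] The co-kernel is spanned by the $r$ indicator vectors.
\item[(C3)] All pairs of distinct states are separated.
\end{enumerate}
If every $G^\ell$ is connected, then (C1) is automatic, and the algorithm uses (C3) for a single pair of states.

\subsection{New Definitions and Comparison to Earlier Work}

The \emph{excess} of a mixture is the dimension of its co-kernel minus $r$. Thus (C2) says that the excess is zero. A mixture is \emph{regular} if its starting probabilities are positive, every $G^\ell$ is connected, every $O_j$ has rank $L$, and every state belongs to a separated pair. Regular mixtures have $r=L$. At excess zero they can be reconstructed in polynomial time by the method of~\cite{GKV16}; see Section~\ref{sec:alg}.

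An algorithm \emph{reconstructs} a class of mixtures if it solves the following task. It receives $L$, the rational 3-trail distribution $p$ of a member of the class, and a number of bits in unary. It outputs, to that precision, the parameters of some mixture of $L$ chains with distribution $p$. We omit factors polynomial in the input length from running times. A mixture is \emph{identifiable} if, up to the order of the chains, no other mixture of $L$ chains has the same 3-trail distribution.

\paragraph{What is new} The closest hardness statement is a remark in~\cite{ST23}: assigning the $r$ recovered components to $L$ chains is NP-complete. That step is trivial when $r=L$, as it is in all our instances. For hidden Markov models, Mossel and Roch~\cite{MR06} derive hardness from noisy parity, using long sequences and singular transition matrices. For nonnegative matrix factorization, NP-hardness is due to Vavasis~\cite{Vav09} and an ETH lower bound to Arora et al.~\cite{AGKM12}. As in those two papers, our hardness comes from nonnegativity. However, at excess one the $n$ factorizations $O_j=P_j^\top M_j$ are tied together so tightly that only the choice of one hyperplane is left. Our work is to encode a hard problem in this choice.

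We borrow two ideas. The encoding of a clique by polygons inscribed in circles is due to Knauer, K\"onig and Werner~\cite{KKW15}. The description of a diagonal form on a hyperplane through interlacing roots is classical; see Golub~\cite{Gol73}.

\section{Proposed construction}\label{sec:main}

Linear algebra finds a space of dimension $L+\kappa$ that contains $W^1,\dots,W^L$, where $\kappa$ is the excess. On this space each state defines a bilinear form, and the $W^\ell$ are orthogonal for all these forms. For $\kappa=0$, two forms determine the orthogonal basis. For $\kappa=1$, two symmetric forms with a positive definite sum can be diagonalized together on \emph{every} hyperplane. We exploit this freedom.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Reconstructing regular mixtures of excess one is NP-hard. Under ETH it cannot be done in time $f(L)\,n^{o(L)}$ for any computable $f$.
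\item[(b)] Reconstructing regular mixtures that satisfy (C1) and (C3) and have excess $\log_2n$ is NP-hard.
\end{enumerate}
Unless $\mathrm{NP}=\mathrm{RP}$, neither problem has a polynomial-time algorithm even if the mixture is promised to be identifiable.
\end{theorem}

We reduce from the following problem. An \emph{instance} has $m$ variables with values in $[D]$, where $D\ge3$, and a list of forbidden pairs $\{(v,z),(v',z')\}$ with $v\ne v'$. A \emph{solution} is an assignment $\mathbf z\in[D]^m$ such that no forbidden pair has $\mathbf z_v=z$ and $\mathbf z_{v'}=z'$. One construction, with a parameter $\kappa\geq1$, proves both parts. It has three steps.

\begin{enumerate}
\item \emph{From frames to mixtures}: We turn the search for $L$ vectors that are orthogonal for several diagonal forms, and satisfy given linear inequalities, into a reconstruction problem of excess $\kappa$.
\item \emph{A frame for every assignment}: We build forms that admit such vectors for each $\mathbf z\in[D]^m$.
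\item \emph{Selecting the solutions}: We add inequalities that keep the vectors belonging to solutions and exclude all others.
\end{enumerate}

\subsection{From Frames to Mixtures}\label{sec:frames}

Let $V=\R^{L+\kappa}$ have $L-\kappa$ \emph{shared} coordinates and $2\kappa$ \emph{private} coordinates $(c,0),(c,1)$ for $c\in[\kappa]$. A \emph{type} $\omega\in\{0,1\}^\kappa$ \emph{sees} the shared coordinates and the coordinates $(c,\omega_c)$. Let $I_\omega$ be this set of $L$ coordinates. A \emph{template} consists of the following rational data:
\begin{itemize}
\item for each type, a diagonal bilinear form $\beta_\omega$ with positive weights on $I_\omega$ and zero weights elsewhere;
\item a nonzero vector $e\in V$ supported on the shared coordinates;
\item a list $\mathcal T$ of linear functionals, the \emph{tests}, each involving at most one private coordinate.
\end{itemize}
A \emph{frame} is a tuple $X^1,\dots,X^L\in V$ with sum $e$ whose restrictions to $I_\omega$ form a $\beta_\omega$-orthogonal basis, for every $\omega$. The functional $\nu_\omega(X)=\beta_\omega(X,e)$ involves only shared coordinates. Every frame satisfies
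\begin{equation}\label{eq:parseval}
\nu_\omega(X^\ell)=\beta_\omega(X^\ell,X^\ell)>0
\quad\text{and}\quad
\sum_\ell\frac{\beta_\omega(X^\ell,Y)\,\beta_\omega(X^\ell,Y')}{\nu_\omega(X^\ell)}=\beta_\omega(Y,Y')
\end{equation}
for all $Y,Y'\in V$, the latter by Parseval's identity. A frame is \emph{feasible} if every test is nonnegative on every $X^\ell$. It is \emph{$R$-bounded} if $\|X^\ell\|_\infty\le R$ and $\nu_\omega(X^\ell)\ge1/R$ for all $\ell$ and $\omega$.

\paragraph{States and edges} Fix a template and a number $R$. Choose $n=2^d$ with
\begin{equation}\label{eq:n}
d\ge\kappa\quad\text{and}\quad n/4>1+(L+1)(d+1)+|\mathcal T|.
\end{equation}
The states are the elements of $\F_2^d$, and the type $\omega(i)$ of a state consists of its first $\kappa$ bits.

Choose disjoint sets $\Delta$, $\Delta_a$ (for each shared coordinate $a$) and $\Delta'_c$ (for $c\in[\kappa]$), each of at most $d+1$ nonzero elements of $\F_2^d$. We require that $\Delta$ and each $\Delta_a$ have affine span $\F_2^d$, and that $\Delta'_c$ has affine span $\{\delta:\delta_c=0\}$. A greedy choice works: by~\eqref{eq:n}, more than half of the required space is always unused, and such a set spans it affinely. In the same way, reserve for each test a further nonzero $\delta$ and one edge $(i,i+\delta)$ whose ends both see all coordinates of the test.

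Let $\nu=\nu_{(0,\dots,0)}$. For $i\ne j$ define
\[
\hat g_{ij}(X)=\begin{cases}
R^2\nu(X)+X(a)&\text{if } i+j\in\Delta_a,\\
R^2\nu(X)+X(c,i_c)&\text{if } i+j\in\Delta'_c,\\
\text{the value of a test at }X&\text{if $(i,j)$ is reserved for that test},\\
\nu(X)&\text{otherwise.}
\end{cases}
\]
With $\varepsilon=1/(nR^2\max_{i\neq j}\|\hat g_{ij}\|_1)$, put $g_{ij}=\varepsilon\hat g_{ij}$ for $i\neq j$ and $g_{ii}=\nu_{\omega(i)}-\sum_{j\ne i}g_{ij}$. Each $g_{ij}$ involves only coordinates seen by both $i$ and $j$. By the choice of $\varepsilon$, each $g_{ij}$ is nonnegative on the vectors of a feasible $R$-bounded frame.

Let $\Gin_j,\Gout_j\in\R^{n\times L}$ have the rows $(g_{ij})_i$ and $(g_{jk})_k$, restricted to $I_{\omega(j)}$. Both matrices have rank $L$, because each coordinate functional equals $(g'-R^2g)/\varepsilon$ for two of the rows $g,g'$. Let $B_j$ be the matrix of $\beta_{\omega(j)}$ on $I_{\omega(j)}$, and let $Z=\sum_j\nu_{\omega(j)}(e)>0$. We define an array $p$ by
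\begin{equation}\label{eq:p}
p(i,j,k)=\tfrac1Z\,g_{ij}^\top B_j^{-1}g_{jk},\qquad\text{that is,}\qquad Z\,O_j=\Gin_jB_j^{-1}(\Gout_j)^\top.
\end{equation}

\begin{lemma}\label{lem:realize}
Suppose that all feasible frames are $R$-bounded. Then $W^\ell_{ij}=g_{ij}(X^\ell)/Z$ defines a bijection between feasible frames and mixtures of $L$ chains with 3-trail distribution $p$. Each such mixture has starting probabilities $s_i^\ell=\nu_{\omega(i)}(X^\ell)/Z>0$, connected graphs $G^\ell$, matrices $O_j$ of rank $L$, and excess $\kappa$.
\end{lemma}

The proof uses the following gluing property.

\begin{lemma}\label{lem:glue}
Let vectors $y_{j^+},y_{j^-}\in\R^{I_{\omega(j)}}$ satisfy $g_{ij}(y_{i^-})=g_{ij}(y_{j^+})$ for all $i,j$. Then they are all restrictions of a unique $X\in V$.
\end{lemma}

\begin{proof}
The edges $\{i^-,(i+\delta)^+\}$ with $\delta\in\Delta$ connect all $2n$ copies, since differences of elements of $\Delta$ generate $\F_2^d$. So $\nu$ takes the same value on all the vectors. The edges given by $\Delta_a$ then show that they agree in coordinate $a$. The edges given by $\Delta'_c$ connect all copies of states with the same $c$-th bit, so the vectors that have a given private coordinate agree in it. Finally, every coordinate is seen by some state.
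\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
A feasible frame gives nonnegative flows with row sums $s_i^\ell=\nu_{\omega(i)}(X^\ell)/Z$, and these add up to one. The resulting 3-trail distribution is~\eqref{eq:p} by~\eqref{eq:parseval}. The flows determine the frame because the matrices $\Gin_j$ have rank $L$.

Conversely, take any mixture of $L$ chains with distribution $p$. By~\eqref{eq:p}, the matrix $O_j=P_j^\top M_j$ has rank $L$. Comparing the two factorizations gives $L\times L$ matrices $U_j,U'_j$ with
\begin{equation}\label{eq:U}
ZP_j^\top=\Gin_jU_j,\qquad M_j^\top=\Gout_jU'_j,\qquad U_jU_j'^\top=B_j^{-1}.
\end{equation}
The functional $g_{ij}$ takes the value $ZW^\ell_{ij}$ both on column $\ell$ of $U_j$ and on column $\ell$ of $ZU'_iS_i$. By Lemma~\ref{lem:glue}, there are $X^1,\dots,X^L\in V$ whose restrictions are the columns of $U_j=ZU'_jS_j$. The last equation in~\eqref{eq:U} shows that $U_j$ is invertible and that $U_j'^\top B_jU_j=\Id$. Hence $U_j^\top B_jU_j=ZS_j$ is diagonal. Moreover,
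\[
g_{ij}\Bigl(\sum_\ell X^\ell\Bigr)=Z\sum_kp(i,j,k)=g_{ij}^\top B_j^{-1}\nu_{\omega(j)}=g_{ij}(e),
\]
so $\sum_\ell X^\ell=e$. We have found a frame, and it is feasible because the flows on reserved edges are nonnegative.

The edges given by $\Delta$ have positive flow in each chain, so every $G^\ell$ is connected. A vector $v$ lies in the co-kernel exactly when the vectors $y_{j^\pm}=U_jv_{j^\pm}$ satisfy the hypothesis of Lemma~\ref{lem:glue}. The co-kernel is therefore isomorphic to $V$.
\end{proof}

\subsection{A Frame for Every Assignment}\label{sec:assign}

Given an instance, set
\[
b=\kappa+3,\qquad K=\kappa+(m+1)b,\qquad L=K+mb.
\]

\paragraph{Sites and forms} We group the coordinates of $V$ into \emph{sites} of dimension one or two. Each site $q$ has a rational \emph{node} $x_q$, and $X_q$ denotes the part of $X$ at $q$.
\begin{itemize}
\item The shared sites have nodes $2,4,\dots,2(m+1)b$. They are split into consecutive blocks $\mathcal B_0,\dots,\mathcal B_m$ of $b$ sites each. The sites in $\mathcal B_0$ have dimension one. The others have dimension two and are called \emph{planar}. This gives $b+2mb=L-\kappa$ shared coordinates.
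\item Each private coordinate is a site. We set $x_{(1,0)}=0$ and $x_{(1,1)}=2K$. For $c\ge2$ we set $x_{(c,0)}=2((m+1)b+c-1)$, and Lemma~\ref{lem:sep} will choose $x_{(c,1)}$ strictly between $x_{(c,0)}$ and $x_{(c,0)}+\frac12$.
\end{itemize}
Call $1,3,\dots,2K-1$ the \emph{poles}. Every type sees $K$ sites, and their nodes alternate with the poles. Let $N$, $F_\omega$ and $F$ be the monic polynomials whose roots are the poles, the nodes seen by $\omega$, and all $K+\kappa$ nodes, respectively. Define
\[
\beta_\omega(X,Y)=\sum_{q\text{ seen by }\omega}\left|\frac{N(x_q)}{F'_\omega(x_q)}\right|\langle X_q,Y_q\rangle,
\qquad (TX)_q=x_qX_q .
\]

\paragraph{The vector $e$} For $0\le v\le m$ let $f_v(x)=-F(x)/\prod_{q\in\mathcal B_v}(x-x_q)$. This polynomial has degree $K-3$ and vanishes exactly at the nodes outside $\mathcal B_v$. Put $\epsilon_0=1$ and $\epsilon_v=1/(2m(2K)^b)$ for $v\ge1$. For $q\in\mathcal B_v$, the first coordinate of $e_q$ is $\epsilon_vf_v(x_q)/N(x_q)$. All other coordinates of $e$ are zero.

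\paragraph{Assignments} We represent $z\in[D]$ by the unit vector $w(z)=\bigl(\frac{z^2-1}{z^2+1},\frac{2z}{z^2+1}\bigr)$. Given an assignment $\mathbf z$, set $u_q=w(\mathbf z_v)$ for planar $q\in\mathcal B_v$, and $u_q=1$ at all other sites. Let $u_q^\perp$ be the rotation of a planar $u_q$ by a right angle.

The set $\Lambda$ of \emph{labels} consists of the poles and the planar nodes. These are $L$ integers $\lambda_1<\dots<\lambda_L$, with $\lambda_1=1$ and $\lambda_2=3$. For a pole $t$, define $Y^t\in V$ by $Y^t_q=u_q/(x_q-t)$. For a planar node $t=x_q$, let $Y^t$ equal $u_q^\perp$ at $q$ and zero elsewhere.

\begin{lemma}\label{lem:frame}
For every assignment $\mathbf z$ there are nonzero numbers $\alpha_t$, with $\alpha_1>0$, such that $(\alpha_tY^t)_{t\in\Lambda}$ is a frame and
\begin{equation}\label{eq:moments}
\psi(T)e=\sum_{t\in\Lambda}\psi(t)\,\alpha_tY^t\qquad\text{for all polynomials $\psi$ of degree at most }2.
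\end{equation}
In time polynomial in $m$, $D$ and $2^\kappa$ we can compute an $R$ such that all these frames are $R$-bounded.
\end{lemma}

\begin{proof}
For a polynomial $f$ of degree less than $K$, define $\Phi(f)\in V$ by $\Phi(f)_q=u_qf(x_q)/N(x_q)$. For two such polynomials $f$ and $g$, the residues of $fg/(NF_\omega)$ sum to zero, since the denominator has degree $2K$ and the numerator at most $2K-2$. The roots of $N$ and $F_\omega$ alternate, so $(NF_\omega)'$ has one sign on the poles and the opposite sign on the roots of $F_\omega$. Therefore
\begin{equation}\label{eq:residue}
\beta_\omega(\Phi(f),\Phi(g))=\sum_{q\text{ seen by }\omega}\frac{f(x_q)g(x_q)}{|N(x_q)F'_\omega(x_q)|}
=\sum_{\text{poles }t}\frac{f(t)g(t)}{|N'(t)F_\omega(t)|}.
\end{equation}
For a pole $t$ we have $Y^t=\Phi(N(x)/(x-t))$, so these vectors are orthogonal by~\eqref{eq:residue}. A vector with a planar label is orthogonal to all the others, site by site. The squared lengths are positive:
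\begin{equation}\label{eq:length}
\beta_\omega(Y^t,Y^t)=\begin{cases}|N'(t)/F_\omega(t)|&\text{if $t$ is a pole},\\ |N(t)/F'_\omega(t)|&\text{if $t$ is a planar node.}\end{cases}
\end{equation}

Now let $f=f_0+\sum_{v\ge1}\epsilon_v\xi_vf_v$, where $\xi_v$ is the first coordinate of $w(\mathbf z_v)$. Then $\langle e_q,u_q\rangle=f(x_q)/N(x_q)$ at every site. Splitting $e_q$ along $u_q$ and $u_q^\perp$ gives
\[
\psi(T)e=\Phi(\psi f)+\sum_{q\text{ planar}}\psi(x_q)\langle e_q,u_q^\perp\rangle Y^{x_q}.
\]
Since $\psi f$ has degree less than $K$, Lagrange interpolation at the poles yields~\eqref{eq:moments}, with $\alpha_t=f(t)/N'(t)$ for poles and $\alpha_{x_q}=\langle e_q,u_q^\perp\rangle$ for planar nodes. The case $\psi=1$ says that the vectors sum to $e$.

The distance between a pole and a shared node lies in $[1,2K]$. The choice of $\epsilon_v$ thus gives $|f(t)-f_0(t)|\le|f_0(t)|/2$ at each pole. Also, the second coordinate of $w(z)$ is at least $1/D$. Hence
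\begin{equation}\label{eq:alpha}
\tfrac12\le\frac{\alpha_t}{f_0(t)/N'(t)}\le\tfrac32\quad\text{for poles},\qquad
\tfrac1D\le\frac{|\alpha_{x_q}|}{\|e_q\|}\le1\quad\text{for planar nodes}.
\end{equation}
In particular no $\alpha_t$ vanishes. Both $f_0(1)$ and $N'(1)$ have sign $(-1)^{K-1}$, so $\alpha_1>0$. Finally, $\|Y^t\|_\infty\le2$, and neither~\eqref{eq:length} nor the bounds~\eqref{eq:alpha} depend on $\mathbf z$. This gives $R$.
\end{proof}

We call $(\alpha_tY^t)_{t\in\Lambda}$ the \emph{frame of $\mathbf z$}. Next we fix the remaining nodes so that states of different types will be separated.

\begin{lemma}\label{lem:sep}
In time polynomial in $m$ and $2^\kappa$ we can choose the nodes $x_{(c,1)}$, $c\geq2$, so that for all $\mathbf z$ and all types $\omega\ne\omega'$, the ratios $\beta_{\omega'}(Y^t,Y^t)/\beta_{\omega}(Y^t,Y^t)$, $t\in\Lambda$, are distinct.
\end{lemma}

\begin{proof}
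By~\eqref{eq:length}, the ratio equals $\prod_c|t-x_{(c,\omega_c)}|/|t-x_{(c,\omega'_c)}|$. Let $c$ be the last position where the types differ, say with $\omega_c=1$. If $c=1$, the ratio is $(2K-t)/t$, which is injective in $t$. We choose the other nodes in the order $c=2,\dots,\kappa$. At stage $c$ the ratio has the form $A_t|t-x_{(c,1)}|$, where $A_t>0$ is already known. For $t\ne t'$, the equation $A_t|t-x|=A_{t'}|t'-x|$ has at most two solutions. So at most $4^\kappa L^2$ values are excluded, and a grid of $4^\kappa L^2+1$ points in the allowed interval contains a good one.
\end{proof}

\subsection{Selecting the Solutions}\label{sec:tests}

Write $\beta_0$ and $\beta_1$ for the forms of the types $(0,0,\dots,0)$ and $(1,0,\dots,0)$. Together these types see the sites with nodes $0,2,\dots,2K$. We call them the \emph{main} sites; they have $L+1$ coordinates. Let $\hat F(x)=\prod_{a=0}^K(x-2a)$ and $\mu_q=N(x_q)/\hat F'(x_q)$, which is positive by alternation. The form $\beta(X,Y)=\sum_{q\text{ main}}\mu_q\langle X_q,Y_q\rangle$ satisfies
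\[
\beta_1(X,Y)=\beta(X,TY),\qquad \beta_0+\beta_1=2K\beta .
\]
So every frame is also $\beta$-orthogonal. The partial fraction expansion of $N/\hat F$, evaluated at $x=1$, gives
\begin{equation}\label{eq:secular}
\sum_{q\text{ main}}\frac{\mu_q}{x_q-1}=0.
\end{equation}

\paragraph{Label tests} For a polynomial $\psi$ of degree at most 2, define the functional $[\psi](X)=\beta(X,\psi(T)e)$. It involves only shared coordinates. By~\eqref{eq:moments},
\begin{equation}\label{eq:psi}
[\psi](X)=\psi(t)\,\beta(X,X)\qquad\text{for }X=\alpha_tY^t.
\end{equation}
The \emph{label tests} are $[x-1]$, $[\lambda_L-x]$ and $[(x-\lambda_a)(x-\lambda_{a+1})]$ for $1\le a<L$.

\paragraph{Instance tests} Let $\Pi$ be the polygon with vertices $w(1),\dots,w(D)$, and let $\chi=\max_{z\ne z'}\langle w(z),w(z')\rangle<1$. For $X\in V$ write $\hat X_q=(x_q-1)X_q$, and let $\gamma$ be the coordinate of $X$ at node 2. Consider these conditions:
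\begin{enumerate}
\item[(i)] $\gamma\ge0$, and $\hat X_q=\gamma$ at every site of dimension one;
\item[(ii)] $\hat X_q\in\gamma\Pi$ at every planar site, and $\hat X_q=\hat X_{q'}$ for planar sites of the same block;
\item[(iii)] $\langle w(z),\hat X_q\rangle+\langle w(z'),\hat X_{q'}\rangle\le(1+\chi)\gamma$ for every forbidden pair $\{(v,z),(v',z')\}$, where $q$ and $q'$ are the first sites of $\mathcal B_v$ and $\mathcal B_{v'}$.
\end{enumerate}
They form a system of $O(LD+m^2D^2)$ homogeneous linear inequalities $h(X)\ge0$, each with at most one private coordinate. The facets of $\Pi$ can be written with integer coefficients of size $D^{O(1)}$. We want to impose the system only on the vector with label 1. So for each $h$ we add the \emph{instance test}
\[
h+KR^2\|h\|_1\cdot[x-1],
\]
with $R$ from Lemma~\ref{lem:frame}. This completes the template.

\begin{lemma}\label{lem:sound}
Up to the order of their vectors, the feasible frames are exactly the frames of solutions. Different solutions have different frames.
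\end{lemma}

\begin{proof}
Let $\mathbf z$ be a solution. Its frame passes the label tests by~\eqref{eq:psi}. For $X=\alpha_1Y^1$ we have $\gamma=\alpha_1>0$ and $\hat X_q=\gamma u_q$, so (i)--(iii) hold. Every other vector $X$ of the frame has $[x-1](X)\ge2\beta(X,X)\ge2/(KR)$ and $|h(X)|\le R\|h\|_1$. So the frame passes the instance tests as well.

Conversely, let $X^1,\dots,X^L$ be any feasible frame. Define $\pi_\ell,\tau_\ell,\theta_\ell$ by
\[
\pi_\ell=[1](X^\ell),\qquad \pi_\ell\tau_\ell=[x](X^\ell),\qquad \pi_\ell\theta_\ell=[x^2](X^\ell).
\]
By orthogonality, $\pi_\ell=\beta(X^\ell,X^\ell)>0$ and $\pi_\ell\tau_\ell=\beta_1(X^\ell,X^\ell)$.

\emph{Step 1: every $\tau_\ell$ is a label.} The label tests put $\tau_\ell$ in some interval $[\lambda_a,\lambda_{a+1}]$ and give
\begin{equation}\label{eq:chord}
\theta_\ell-\tau_\ell^2\ \ge\ (\tau_\ell-\lambda_a)(\lambda_{a+1}-\tau_\ell)\ \ge\ \tfrac12\dist(\tau_\ell,\Lambda).
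\end{equation}
Since $e$ vanishes at node 0, there is a vector $Y$ with $TY=e$. We apply~\eqref{eq:parseval} to $\beta_1$ with this $Y$ and with $Y'=Te$. This gives $\sum_\ell\pi_\ell\theta_\ell/\tau_\ell=\beta_1(e,e)=\sum_\ell\pi_\ell\tau_\ell$, or equivalently
\begin{equation}\label{eq:variance}
\sum_\ell\frac{\pi_\ell}{\tau_\ell}\,(\theta_\ell-\tau_\ell^2)=0.
\end{equation}
Together with~\eqref{eq:chord}, this forces $\tau_\ell\in\Lambda$.

\emph{Step 2: some $\tau_\ell$ equals 1.} Restricted to the main sites, the frame spans a hyperplane. This hyperplane contains a nonzero vector $Y=\sum_\ell a_\ell X^\ell$ supported on the two sites with nodes 0 and 2. Then
\[
\sum_\ell a_\ell^2\pi_\ell\tau_\ell=\beta(Y,TY)\le2\beta(Y,Y)=2\sum_\ell a_\ell^2\pi_\ell .
\]
So some $\tau_\ell$ is at most 2, and the only such label is 1. Let $X$ be the corresponding vector.

\emph{Step 3: $X$ encodes a solution.} As $[x-1](X)=0$, the instance tests show that $X$ satisfies (i)--(iii). Thus $\|\hat X_q\|\le\gamma$ at all sites, and $\gamma>0$ because $X\neq0$. We also have
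\[
0=\beta(X,TX)-\beta(X,X)=\sum_{q\text{ main}}\frac{\mu_q\|\hat X_q\|^2}{x_q-1}.
\]
Subtracting this from $\gamma^2$ times~\eqref{eq:secular} and using (i), we obtain
\begin{equation}\label{eq:circle}
\sum_{q\text{ planar}}\frac{\mu_q}{x_q-1}\bigl(\gamma^2-\|\hat X_q\|^2\bigr)=0.
\end{equation}
All terms are nonnegative. So at each planar site, $\hat X_q/\gamma$ is a point of $\Pi$ on the unit circle, that is, a vertex. By (ii) these vertices define an assignment $\mathbf z$, and by (iii) it is a solution. With the vectors $Y^t$ of this solution, $X=\gamma Y^1$.

\emph{Step 4: $X$ determines the frame.} Let $H$ be the space of all $Y\in V$ for which $\beta_\omega(Y^1,Y)/\beta_\omega(Y^1,Y^1)$ does not depend on $\omega$. Compare the zero type with the type that has a single 1, in position $c$. This gives $\kappa$ equations for $H$. They are independent, since coordinate $(c,1)$ occurs in the $c$-th equation and in no other. Hence $\dim H\le L$.

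Any frame that contains a multiple of $Y^1$ lies in $H$. So our frame and the frame of $\mathbf z$ are two bases of $H$, each orthogonal for both $\beta$ and $\beta_1$. On $H$ the form $\beta$ is positive definite, and the eigenvalues of $\beta_1$ relative to $\beta$ are the $L$ distinct labels, by~\eqref{eq:psi}. The two bases therefore agree up to order and scaling. Both sum to $e$, so all scaling factors are 1.

Finally, a solution can be read off from the unique vector of its frame with $\tau_\ell=1$.
\end{proof}

\subsection{Running Time of the Reduction}\label{sec:time}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:frame} and~\ref{lem:sound}, all feasible frames are $R$-bounded. Lemma~\ref{lem:realize} then shows that the mixtures with distribution $p$, up to order, correspond one-to-one to the solutions. By Lemma~\ref{lem:sep}, any two states of different types are separated. So all these mixtures are regular, with excess $\kappa$.

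For (a), take $\kappa=1$, so that $L=8m+5$. For (b), take $\kappa=d$. Then all states have different types, so (C3) holds, and $L=O(md)$. In both cases the least $d$ that satisfies~\eqref{eq:n} is $O(\log(mD))$. Thus $n$ and the time to compute $p$ are $(mD)^{O(1)}$.

A reconstructed mixture reveals a solution. Indeed, for $\delta\in\Delta_a$,
\[
M^\ell_{0\delta}=\varepsilon\bigl(R^2+X^\ell(a)/\nu(X^\ell)\bigr).
\]
This gives the shared coordinates of each $X^\ell$ up to a common factor. For the chain with label 1 it therefore gives the points $\hat X_q/\gamma=w(\mathbf z_v)$. All numbers involved are rationals of polynomial bit length, so polynomially many bits of precision suffice. To solve an instance, we run the reconstruction algorithm on $p$ up to its time bound, decode each chain, and check the resulting assignments. If there is no solution, the check fails whatever the output is.

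To ask for an $m$-clique in a graph on $D$ vertices, forbid all pairs of equal or non-adjacent values. This problem is NP-hard, and under ETH it cannot be solved in time $f(m)D^{o(m)}$~\cite{CHKX06}. This proves (a) and (b).

For the last claim, take a 3-CNF formula. Introduce one variable per clause, ranging over the local assignments that satisfy the clause, and forbid inconsistent pairs. Surplus values are excluded by forbidding them together with every value of another variable. A uniquely satisfiable formula gives an instance with one solution, and hence an identifiable mixture. By Valiant and Vazirani~\cite{VV86}, no randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula unless $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

For $\kappa=1$, the extra dimension comes from a single cut. All edges between the two types involve only the $L-1$ shared coordinates, so the flows of the $L$ chains across this cut are linearly dependent. This is the degeneracy measured by the cut bound in Theorem~3 of~\cite{ST23}.

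\section{Learning from samples}\label{sec:noise}

In practice $p$ is estimated from sampled trails. Some mixtures then cannot be learned, simply because very different mixtures have almost the same distribution. We show that learning remains hard when this statistical obstacle is absent.

The \emph{distance} between two mixtures is the largest difference between corresponding starting or transition probabilities, under the best matching of the chains. A mixture with distribution $p$ is \emph{$C$-stable} if every mixture of $L$ chains, with distribution $\tilde p$, is at distance at most $n^C\|\tilde p-p\|_1+2^{-n}$ from it. For fixed $C$ and large $n$, polynomially many samples estimate $p$ to within $n^{-2C}/4$ in $\ell_1$ with high probability. The mixture that best fits this estimate is then within distance $n^{-C}$ of the truth.

\begin{theorem}\label{thm:samples}
There is a constant $C$ such that the following holds unless $\mathrm{NP}=\mathrm{RP}$. No algorithm that receives $L$ and independent 3-trails, and runs in time polynomial in $n$, learns every $C$-stable mixture satisfying (C1)--(C3) to distance $n^{-C}$ with probability $2/3$.
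\end{theorem}

The main step is a quantitative form of Lemmas~\ref{lem:realize} and~\ref{lem:sound}.

\begin{lemma}\label{lem:stable}
Let $p$ be the array constructed above for $\kappa=1$. There is an absolute constant $C_0$ with the following property. If a mixture of $L$ chains has distribution $\tilde p$ with $\|\tilde p-p\|_1\le\eta\le n^{-C_0}$, then it is within distance $n^{C_0}\eta$ of the mixture of some solution.
\end{lemma}

\begin{proof}
Call a number \emph{moderate} if it lies between $n^{-O(1)}$ and $n^{O(1)}$. Write $\approx$ and $\gtrsim$ for relations that hold up to an additive error $n^{O(1)}\eta$. The argument has a fixed number of steps, so for large $C_0$ these errors are small compared with all moderate numbers that occur.

\emph{Sizes.} Here $b=4$, $F=\hat F$ and $m,D\le n$. Let $\rho_a=(2a-1)!!/(2a)!!$, which lies in $[1/(2a+1),1]$. Direct evaluation gives
\[
\mu_q=\rho_a\rho_{K-a}\ \text{ for }x_q=2a,\qquad
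\left|\frac{F(t)}{N'(t)}\right|=4a(K-a+1)\rho_a\rho_{K-a+1}\ \text{ for }t=2a-1.
\]
So these numbers are moderate. Each $f_v$ differs from $-F$ by four linear factors. Hence the nonzero entries of $e$ are moderate, and by~\eqref{eq:alpha} so are the $|\alpha_t|$. It follows that $R$ can be taken moderate, and then $\varepsilon$ and $Z$ are moderate. So is $1-\chi\ge2/(D^2+1)^2$.

\emph{An approximate frame.} The expression $(g'-R^2g)/\varepsilon$ for the coordinates gives left inverses of $\Gin_j$ and $\Gout_j$ of polynomial norm. Thus $\sigma_L(O_j)$ is moderate for the matrices~\eqref{eq:p}. Let $P_j,M_j,S_j,W^\ell$ belong to the given mixture. We have $P_j^\top M_j\approx O_j$, and both factors have norm at most $n$. So $\sigma_L(P_j)$ and $\sigma_L(M_j)$ are moderate. The matrices
\[
U_j=B_j^{-1}(\Gout_j)^\top M_j^+,\qquad U'_j=Z^{-1}B_j^{-1}(\Gin_j)^\top P_j^+
\]
therefore have polynomial norm and satisfy~\eqref{eq:U} with $\approx$. In particular, $U_j$ is invertible and $U_j^{-1}\approx U_j'^\top B_j$.

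In the proof of Lemma~\ref{lem:glue}, errors only add up along paths with fewer than $2n$ edges. We obtain vectors $X^\ell$ whose restrictions are $\approx$ the columns of both $U_j$ and $ZU'_jS_j$. For each type, these restrictions form a matrix with moderate singular values. The computations in Lemma~\ref{lem:realize} give
\[
\beta_\omega(X^\ell,X^{\ell'})\approx0\ \ (\ell\ne\ell'),\qquad \sum_\ell X^\ell\approx e,\qquad g_{ij}(X^\ell)\approx ZW^\ell_{ij}\ge0 .
\]
A square matrix with $\Theta^\top\Theta\approx\Id$ also has $\Theta\Theta^\top\approx\Id$, so the identities~\eqref{eq:parseval} hold with $\approx$. All tests are $\gtrsim0$ on the $X^\ell$, and the numbers $\pi_\ell,\tau_\ell$ from the proof of Lemma~\ref{lem:sound} are moderate. We now follow the four steps of that proof.

\emph{Steps 1 and 2.} The label tests give $\theta_\ell-\tau_\ell^2\gtrsim\frac12\dist(\tau_\ell,\Lambda)$. The sum in~\eqref{eq:variance} is $\approx0$ and has moderate weights. So each $\tau_\ell$ is $\approx$ a label. In Step~2, normalize $Y$ by $\sum_\ell a_\ell^2\pi_\ell=1$. The coefficients are then polynomially bounded, so $2\gtrsim\sum_\ell a_\ell^2\pi_\ell\tau_\ell$. Hence some $X=X^\ell$ has $\tau_\ell\approx1$.

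\emph{Step 3.} Now $h(X)\gtrsim0$ for all the inequalities (i)--(iii). We use Hoffman's bound~\cite{Hof52}: the distance from a point to a polyhedral cone is at most a constant times the largest violation of its inequalities. In three variables with integer coefficients, Cramer's rule makes this constant polynomial in the coefficients. So each planar $(\gamma,\hat X_q)$ is $\approx$ a point of the cone over $\Pi$. As $X$ has moderate length, $\gamma$ is moderate, and $\hat X_q/\gamma$ is $\approx$ a point of $\Pi$. Equation~\eqref{eq:circle} holds with $\approx$, so this point has norm $\approx1$. Every convex combination satisfies
\[
1-\Bigl\|\sum_za_zw(z)\Bigr\|^2\ \ge\ (1-\chi)\sum_{z\neq z'}a_za_{z'}\ \ge\ (1-\chi)\bigl(1-\max_za_z\bigr).
\]
Thus $\hat X_q/\gamma$ is $\approx$ a vertex. Since $1-\chi$ is moderate, the vertices agree within blocks and avoid all forbidden pairs. We get a solution $\mathbf z$ with $X\approx\gamma Y^1$.

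\emph{Step 4.} The frame of $\mathbf z$ spans the hyperplane $H$ that is $\beta$-orthogonal to $TY^1-Y^1=(u_q)_q$. Every $\ell$ has $\beta(TX-X,X^\ell)\approx0$, so $X^\ell$ is $\approx$ its $\beta$-projection to $H$. Let $\Theta$ express these projections in the basis $(Y^t)$, with all vectors normalized for $\beta$. Then $\Theta^\top\Theta\approx\Id$ and $\Theta^\top\diag(t)\,\Theta\approx\diag(\tau_\ell)$. Multiplying by $\Theta$ gives $(t-\tau_\ell)\Theta_{t\ell}\approx0$. The labels are distinct integers, so $\Theta$ is $\approx$ a signed permutation matrix.

Each $X^\ell$ is therefore $\approx$ a multiple of its own $\alpha_tY^t$. Since $\sum_\ell X^\ell\approx e$, the factors are $\approx1$. The flows of the given mixture are thus $\approx$ those of the mixture of $\mathbf z$. Their row sums are moderate, so the same holds for the starting and transition probabilities.
\end{proof}

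\begin{proof}[Proof of Theorem~\ref{thm:samples}]
We first note that for $n\ge2L$, the mixtures satisfying (C1)--(C3) are dense. If all flows are positive, then (C1) holds. Condition (C3) then says that certain nonzero homogeneous polynomials in the flows do not vanish. Condition (C2) says that some minor of $\A$ of order $2Ln-L$ does not vanish. To see that one such minor is a nonzero polynomial, number the states modulo $n$ and let chain $\ell$ use only the edges $i\to i+2\ell$ and $i\to i+2\ell+1$. The graphs $G^\ell$ are connected and edge-disjoint, so the co-kernel has dimension $L$.

Take a uniquely satisfiable formula, and let $\M$ be its mixture for $\kappa=1$, with distribution $p$. There is a mixture $\M'$ satisfying (C1)--(C3), at distance at most $4^{-n}$ from $\M$, whose distribution $p'$ has $\|p'-p\|_1\le4^{-n}$. By Lemma~\ref{lem:stable}, any mixture with distribution $\tilde p$ is within distance
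\[
n^{C_0}\bigl(\|\tilde p-p'\|_1+4^{-n}\bigr)+4^{-n}
\]
of $\M'$. (If the error is too large for the lemma, this bound exceeds 1.) So $\M'$ is $C$-stable for all $C\ge C_0$ and large $n$.

We never need to compute $\M'$. We run the learner on samples from $p$, which we can generate in polynomial time up to exponentially small error. The law of polynomially many such samples is exponentially close to that of samples from $p'$. With probability $2/3-o(1)$, the output is therefore within $n^{-C}+4^{-n}$ of $\M$. The decoding in Section~\ref{sec:time} divides only by moderate numbers. For a large enough constant $C$ it returns the satisfying assignment, and $\mathrm{NP}=\mathrm{RP}$ follows from~\cite{VV86}.
\end{proof}

\section{A matching algorithm}\label{sec:alg}

Searching directly for $L$ vectors in a space of dimension $L+\kappa$ takes $L(L+\kappa)$ real unknowns. We reduce their number to $(\kappa+1)L$ and then call a solver for polynomial systems. This strategy follows work on nonnegative rank~\cite{AGKM12,Moi16}.

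\begin{theorem}\label{thm:alg}
Regular mixtures of excess $\kappa$ can be reconstructed in time $n^{O((\kappa+1)L)}$.
\end{theorem}

\begin{proof}
Let $\mathcal V$ be the space of $n\times n$ matrices $X$ such that, for all $j$, column $j$ of $X$ lies in the column space of $O_j$ and row $j$ of $X$ lies in the row space of $O_j$. We compute a rational basis of $\mathcal V$ from $p$. Since $P_j$ and $Q_j$ have rank $L$, a matrix lies in $\mathcal V$ exactly when
\[
X_{ij}=\sum_\ell v^\ell_{j^+}W^\ell_{ij}=\sum_\ell v^\ell_{i^-}W^\ell_{ij}\qquad\text{for all }i,j
\]
for some $v$, which is then unique. So $\mathcal V$ is isomorphic to the co-kernel and has dimension $L+\kappa$. It contains the $L$-dimensional space $H$ spanned by the $W^\ell$. Define bilinear forms $\phi_j(X,X')=X_{j,\cdot}\,O_j^+X'_{\cdot,j}$. From $O_j=P_j^\top S_j^{-1}Q_j$ we get $Q_jO_j^+P_j^\top=S_j$. This says that $\phi_j$ has the matrix $S_j$ in the basis $W^1,\dots,W^L$.

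We guess a separated pair $i,j$, and $L$ coordinates of $\mathcal V$ onto which $H$ projects bijectively. There are $n^{O(\kappa+1)}$ guesses. Then $H$ is the graph of a $\kappa\times L$ matrix, whose entries are our first unknowns. In the chosen coordinates, $\phi_i$ and $\phi_j$ restrict to matrices $E_i$ and $E_j$ on $H$ that are quadratic in these unknowns.

The coordinate vector $y^\ell$ of $W^\ell$ is an eigenvector of $E_i^{-1}E_j$ with eigenvalue $t_\ell=s_j^\ell/s_i^\ell$. We take the distinct numbers $t_1,\dots,t_L$ as further unknowns. The sum $y=\sum_\ell y^\ell$ is known, because $\sum_\ell W^\ell$ is a marginal of $p$. Therefore
\[
y^\ell=\prod_{\ell'\ne\ell}\frac{E_i^{-1}E_j-t_{\ell'}\Id}{t_\ell-t_{\ell'}}\;y .
\]
This writes all flows as rational functions of degree $L^{O(1)}$ in $(\kappa+1)L$ unknowns.

We require that the denominators are nonzero, that the flows are nonnegative with positive row sums, and that they generate $p$. These are $O(n^3)$ sign conditions on polynomials of degree $L^{O(1)}$, which we can expand in time $n^{O((\kappa+1)L)}$. Any point satisfying them is a mixture with distribution $p$, and for a correct guess such a point exists. Given $s$ rational polynomials of degree at most $\delta$ in $a$ variables, one can compute a real algebraic point for each realizable sign pattern in time $(s\delta)^{O(a)}$ times a polynomial in the bit length~\cite[Chapter~13]{BPR06}. Since $L\le n$, the theorem follows.
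\end{proof}

For $\kappa=0$ we have $H=\mathcal V$. The matrices $E_i$ and $E_j$ are then known, and one eigendecomposition for each pair of states finds the mixture in polynomial time. This is the algorithm of~\cite{GKV16} in other coordinates.

\section{Conclusion}\label{sec:concl}

The co-kernel condition of~\cite{GKV16,ST23} marks a computational boundary. Regular mixtures can be reconstructed in polynomial time when it holds. When it fails by one dimension, the best possible exponent of $n$ is $\Theta(L)$ under ETH. The hardness also reaches mixtures that satisfy the condition, once the input consists of samples. These are worst-case results on specially built instances, so they are consistent with the good behavior on random mixtures reported in~\cite{ST23}.

Two questions remain. Our instances of excess one have only two types of states, and we do not know whether constant excess is hard when all pairs of states are separated. We also do not know whether the dependence on $\kappa$ in Theorem~\ref{thm:alg} is optimal.

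\end{document}
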